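# NORM CONVERGENCE OF A SCHWARZ METHOD IN PLASTICITY WITH ISOTROPIC HARDENING AND ITS FAILURE FOR TRESCA'S YIELD CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For von Mises plasticity with hardening, C. Carstensen proved mesh-independent linear convergence of the iteration which alternates a pointwise update of the plastic strain with an elastic solve, or a Schwarz sweep, for the displacement. We determine how far this extends among isotropic, pressure-independent yield conditions, for a clamped three-dimensional body with linear isotropic and no kinematic hardening. In the spatially continuous problem, the iterates approach the solution set in norm for all data if and only if the yield surface has no corner at a uniaxial stress. A linear estimate with data-independent constants holds if and only if the yield surface is of class $C^{1,1}$. For Tresca's condition we construct a bounded measurable previous plastic strain such that the solution is unique and constant, while the displacement error never falls below 99% of its initial value. For this fixed problem, the finite element iteration count tends to infinity as $h\to0$.

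*2020 Mathematics Subject Classification.* 65N55, 65K10, 74C05.

*Key words and phrases.* domain decomposition, alternating minimization, isotropic hardening, Tresca yield condition, weak convergence, laminates.

## 1. Introduction

A time step of elastoplasticity is a convex minimization problem for a displacement $u$ and a plastic strain $p$. It is quadratic in $u$ and local in $p$, which invites one to minimize in the two variables in turn and to treat $u$ by the Schwarz method [L, X]. Carstensen [C] proved that such iterations converge linearly, with a contraction number independent of the mesh, if the functional is the sum of a smooth uniformly convex part and a local non-smooth part. He applied this to the von Mises yield condition with kinematic or isotropic hardening.

Kinematic hardening gives uniform convexity for every yield condition. Isotropic hardening adds the square of the dissipation function to the energy. This always gives coercivity, so that solutions exist in $H^1\times L^2$ under any load [HR], but it need not give uniform convexity. The classical instance is Tresca's condition, whose dissipation function is a multiple of the spectral radius [S].

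In this paper, we ask which part of Carstensen's conclusion survives for the schemes of [C, §§5.1, 5.2]. For a clamped body in three dimensions with linear isotropic hardening, the isotropic, pressure-independent yield surfaces fall into three classes. For $C^{1,1}$ surfaces, and only for these, the linear estimate holds with constants independent of the data. For the other surfaces without a corner at a uniaxial stress, the iterates still approach the solution set in norm. If there is such a corner, as for Tresca's condition, then for suitable bounded measurable data they converge *weakly but not in norm*, although the solution is unique. In particular, there is then no mesh-independent rate in norm, however slow.

Later extensions of [C], such as [TX, BK], rest on some form of uniform convexity. Without it, the energy error of alternating minimization is $O(1/n)$ [Be, Bo]. Park [P] recently determined the sharp energy contraction factor of successive subspace correction for a quadratic plus a convex functional, and related uniform contraction to strong convexity. These results leave norm convergence undecided in the present situation. That convex minimization methods may converge only weakly is known from the examples of Baillon [Ba], Güler [G] and Hundal [H]; see [BT, BLW] for recent developments. There, a convex function or cone in a sequence space is designed for the purpose. We borrow from Baillon and Hundal the idea of leading an orbit along quarter circles from one vector of an orthonormal sequence to the next. Here, however, the material law is prescribed and homogeneous, and we choose only the plastic strain of the previous time step. We use it to build thin layers which act as one-sided constraints and transfer the error to ever finer laminates, with summable losses. We know of no earlier example of this kind in plasticity.

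The paper is organized as follows. The hypotheses, the algorithm and the three theorems are stated in §2. After auxiliary results in §3, the counterexample is constructed in §4, and the two characterizations are proved in §5. Specific yield conditions and the finite element method are discussed in §6.

## 2. Main results

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. Let $\mathbb S$ be the space of symmetric $3\times3$ matrices, $\mathbb D$ its trace-free subspace, and $\operatorname{dev}$ the orthogonal projection onto $\mathbb D$. With Lamé constants $\mu>0$, $\lambda\ge0$, put $\mathbb CY:=2\mu Y+\lambda(\operatorname{tr}Y)I_3$ and $|Y|_{\mathbb C}^2:=\mathbb CY:Y$. We write $\epsilon(v)$ for the symmetric gradient and $\|\cdot\|_2$ for the $L^2(\Omega)$ norm. The space $V:=H_0^1(\Omega)^3$ carries the scalar product

$$\langle v,w\rangle:=\int_\Omega\mathbb C\epsilon(v):\epsilon(w)\,dx,$$

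and $X:=V\times L^2(\Omega;\mathbb D)$ is normed by $\|(u,p)\|_X^2:=\|u\|_V^2+\|p\|_2^2$.

The yield condition is given by a compact convex set $K\subset\mathbb D$ which has $0$ in its interior and satisfies

$$RKR^T=K\qquad(R\in SO(3)).\tag{2.1}$$

Let $\Phi$ be the gauge of $K$ and $D(q):=\max_{\tau\in K}\tau:q$ its support function. Given a modulus of hardening $H>0$, a generalized stress $(\sigma,\alpha)$ with $\alpha\ge0$ is admissible if $\Phi(\operatorname{dev}\sigma)\le1+H\alpha$.

The *data* of a time step are a load $b\in L^2(\Omega)^3$ and the previous values $p_0\in L^2(\Omega;\mathbb D)$ and $0\le\alpha_0\in L^2(\Omega)$. Elimination of $\alpha$ as in [C, Example 4.5] leads to the minimization over $X$ of

$$f(u,p):=\int_\Omega\Big\{\tfrac12|\epsilon(u)-p|_{\mathbb C}^2+g(p-p_0)-b\cdot u\Big\}dx,\qquad g(q):=D(q)+\tfrac12\big(\alpha_0+HD(q)\big)^2.\tag{2.2}$$

This functional is convex, continuous and coercive, so its set $\mathcal M$ of minimizers is not empty.

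Let $U_1,\dots,U_J$ be open sets covering $\overline\Omega$ such that each $\Omega_j:=\Omega\cap U_j$ is a Lipschitz domain. Put $V_j:=H_0^1(\Omega_j)^3\subseteq V$, and let the coarse space $V_0$ be any closed subspace of $V$, possibly $\{0\}$. The domain, the material and the decomposition are fixed throughout.

**Algorithm 2.1** ([C, §§5.1, 5.2]). *Given $u^0\in V$, do the following for $n=0,1,2,\dots$. Let $p^n$ minimize $f(u^n,\cdot)$. Then, starting from $u^n$, minimize $f(\cdot,p^n)$ successively along $V_0,V_1,\dots,V_J$, and call the result $u^{n+1}$.*

*Remark 2.1.* Each step has a unique solution. For $J=1$ we have $V_1=V$ and obtain alternating $u$-$p$-minimization. The customary starting value is the *elastic predictor*, i.e., the minimizer of $f(\cdot,p_0)$.

The normal cone at $\tau\in\partial K$ is $\mathcal N(\tau):=\{q\in\mathbb D:D(q)=\tau:q\}$. We call $\tau\in\partial K$ *uniaxial* if it has a double eigenvalue. Up to rotations there are two such points, the yield stresses in simple tension and compression. We say that $K$ has a *uniaxial corner* if $\mathcal N(\tau)$ is larger than a ray at some uniaxial $\tau$.

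**Theorem 2.1.** *Suppose that $K$ has a uniaxial corner. Let $b=0$, let $\alpha_0\ge0$ be constant, and let $0<\Theta<1$. Then there is $p_0\in L^\infty(\Omega;\mathbb D)$, with oscillation as small as we wish, such that the following holds.*

*(a) The functional $f$ has exactly one minimizer $(0,p^*)$, and $p^*$ is constant.*

*(b) If $u^0$ is the elastic predictor, or is sufficiently close to it in $V$, then $(u^n,p^n)\rightharpoonup(0,p^*)$ weakly in $X$, but $\liminf_n\|p^n-p^*\|_2>0$ and*

$$\|u^n\|_V\ge\Theta\,\|u^0\|_V>0\qquad(n=0,1,2,\dots).\tag{2.3}$$

**Theorem 2.2.** *There holds $\operatorname{dist}_X((u^n,p^n),\mathcal M)\to0$ for all data and all $u^0$ if and only if $K$ has no uniaxial corner. In that case, and if $J=1$, the whole sequence converges in $X$ to a minimizer.*

We say that $\partial K$ is of class $C^{1,1}$ if $\Phi^2$ has a Lipschitz continuous gradient on $\mathbb D$. By homogeneity, this agrees with the usual notion.

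**Theorem 2.3.** *The surface $\partial K$ is of class $C^{1,1}$ if and only if there are $C_0>0$ and $0<\Theta<1$ such that, for all data, all $u^0$ and all $n\ge1$,*

$$\operatorname{dist}_X((u^n,p^n),\mathcal M)^2\le C_0\,\Theta^n\,\big(f(u^0,p^0)-\min f\big).\tag{2.4}$$

*Remark 2.2.* That $C^{1,1}$ suffices for (2.4) is essentially [C, Theorem 2.1]. The new part of Theorem 2.3 is the necessity.

## 3. Auxiliary results

### 3.1. The iteration for the displacement

Put $F(u):=\min_pf(u,p)-\min f$. By Moreau's theorem, used in plasticity in [GV], the minimizing $p-p_0$ is a Lipschitz function of $\epsilon(u)-p_0$, and $F$ is convex with a $1$-Lipschitz gradient in $V$. If $\hat u^n$ minimizes $f(\cdot,p^n)$, then $r^n:=\nabla F(u^n)=u^n-\hat u^n$.

Let $P_j$ be the orthogonal projection of $V$ onto $V_j$, and put $Q_j:=\mathrm{Id}-P_j$ and $S:=Q_J\cdots Q_0$. The linear theory [L, X] gives $\|S\|<1$, and $S=0$ if $J=1$. Since $u^{n+1}-\hat u^n=S(u^n-\hat u^n)$, Algorithm 2.1 reads

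$$u^{n+1}=u^n-(\mathrm{Id}-S)\,r^n.\tag{3.1}$$

**Lemma 3.1.** *Let $F$ be any convex function on $V$ with a $1$-Lipschitz gradient and minimum $F(u)=0$. Assume (3.1) with $r^n=\nabla F(u^n)$, and put $c_S:=(1-\|S\|^2)/2$. Then*

$$c_S\|r^n\|_V^2\le F(u^n)-F(u^{n+1}),\tag{3.2}$$

*and every $z$ with $F(z)\le F(u^n)$ satisfies*

$$\|u^{n+1}-z\|_V^2\le\|u^n-z\|_V^2+2\|r^n\|_V\|S^*(u^n-z)\|_V+4\|r^n\|_V^2.\tag{3.3}$$

*If $\|u^n-u\|_V\le R$ for all $n$, then $F(u^n)\le R^2/(c_Sn)$ and, for $0<s\le1$,*

$$\sum_{n\ge0}\|r^n\|_V\,F(u^n)^s\le\frac R{c_S\,s}\,F(u^0)^s.\tag{3.4}$$

*Proof.* Insert $w=-(\mathrm{Id}-S)r^n$ in $F(u^n+w)\le F(u^n)+\langle r^n,w\rangle+\frac12\|w\|_V^2$ to get (3.2). For (3.3), expand the square and use $\langle r^n,u^n-z\rangle\ge F(u^n)-F(z)\ge0$.

Write $F_n:=F(u^n)$. Convexity gives $F_n\le R\|r^n\|_V$. Hence $F_{n+1}\le F_n-c_SF_n^2/R^2$, which implies the bound on $F_n$. If $F_n>0$, the concavity of $x\mapsto x^s$ yields

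$$\|r^n\|_VF_n^s\le R\|r^n\|_V^2F_n^{s-1}\le\frac R{c_S}(F_n-F_{n+1})F_n^{s-1}\le\frac R{c_S\,s}\big(F_n^s-F_{n+1}^s\big).$$

Summation proves (3.4). □

By (3.2) and coercivity, the iterates of Algorithm 2.1 are bounded. Thus they always form a minimizing sequence for $f$. The next lemma is needed only for $J>1$.

**Lemma 3.2.** *There are $C>0$ and $0<\beta<1$ with $\|S^*v\|_V\le C\|v\|_2^\beta\|v\|_V^{1-\beta}$ for all $v\in V$.*

*Proof.* Let $j\ge1$, $\|v\|_V=1$ and $\|\varphi\|_2=1$. Let $y\in V_j$ solve $\langle y,w\rangle=\int_\Omega\varphi\cdot w\,dx$ for all $w\in V_j$. By the Meyers estimate for linear elasticity on Lipschitz domains [HMW], there is $s>2$ with $\|\nabla y\|_{L^s}\le C$. Put $\beta_0:=1/2-1/s$, $\delta:=\|v\|_2$ and $\zeta:=\min\{1,\operatorname{dist}(\cdot,\mathbb R^3\setminus\Omega_j)/\delta\}$. Then $\zeta v\in V_j$, and $\Omega_j\cap\{\zeta<1\}$ has measure at most $C\delta$. Therefore

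$$\int_\Omega\varphi\cdot P_jv\,dx=\langle y,\zeta v\rangle+\langle y,(1-\zeta)v\rangle\le\delta+C\delta^{\beta_0}.$$

Since $\delta$ is bounded, we conclude that

$$\|Q_jv\|_2\le C\|v\|_2^{\beta_0}\|v\|_V^{1-\beta_0}\qquad(v\in V).\tag{3.5}$$

Now let $\zeta\in C_c^\infty(\mathbb R^3)$. The product rule and one integration by parts give $|\langle\zeta w,y\rangle-\langle w,\zeta y\rangle|\le C\|w\|_2\|y\|_V$ for $w,y\in V$. Since $\zeta V_j\subseteq V_j$ and $Q_jv\perp V_j$, it follows that

$$\|\zeta Q_jv-Q_j(\zeta v)\|_V=\|P_j(\zeta Q_jv)\|_V\le C\|Q_jv\|_2.\tag{3.6}$$

Choose $\zeta_i\in C_c^\infty(U_i)$ with $\sum_i\zeta_i=1$ on $\overline\Omega$. For $\|v\|_V=1$, put $w_{J+1}:=v$ and $w_j:=Q_jw_{j+1}$, so that $S^*v=Q_0w_1$. As $Q_i(\zeta_iw_{i+1})=0$, (3.6) gives $\|\zeta_iw_i\|_V\le C\|w_i\|_2$. For $1\le j<i$ it gives $\|\zeta_iw_j\|_V\le\|\zeta_iw_{j+1}\|_V+C\|w_j\|_2$. Hence

$$\|S^*v\|_V\le\sum_{i=1}^J\|\zeta_iw_1\|_V\le C\sum_{j=1}^J\|w_j\|_2,$$

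and (3.5) proves the assertion with $\beta=\beta_0^J$. □

### 3.2. The yield surface

For $(u,p)\in X$ put

$$q:=p-p_0,\quad\sigma:=\mathbb C(\epsilon(u)-p),\quad\kappa:=1+H(\alpha_0+HD(q)),\quad\tau:=\kappa^{-1}\operatorname{dev}\sigma.$$

Since $\partial g(q)=\kappa\,\partial D(q)$, the pair $(u,p)$ is a minimizer if and only if

$$\operatorname{div}\sigma+b=0,\qquad\tau\in K\ \text{ and }\ \tau:q=D(q)\ \text{ a.e.}\tag{3.7}$$

In that case, expansion of the squares shows, for all $(w,q')\in X$,

$$f(u+w,p_0+q')-\min f=\int_\Omega\Big\{\tfrac12|\epsilon(w)-q'+q|_{\mathbb C}^2+\kappa\big(D(q')-\tau:q'\big)+\tfrac{H^2}2\big(D(q')-D(q)\big)^2\Big\}dx.\tag{3.8}$$

All three terms are non-negative.

Let $\mathbb E:=\{E\in\mathbb D:Ee_3=0\}$ be the two-dimensional space of plane shears.

**Lemma 3.3.** *Let $\tau\in\partial K$.*

*(a) If $\tau=s\operatorname{dev}(e_3\otimes e_3)$, there is $\gamma\ge0$ with*

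$$\mathcal N(\tau)=\{t\tau+E:\ t\ge0,\ E\in\mathbb E,\ |E|\le\gamma t\}.$$

*(b) If $\tau$ has eigenvalues $\tau_1>\tau_2>\tau_3$, then two elements of $\mathcal N(\tau)$ with the same value of $D$ differ by a multiple of the invertible matrix $M(\tau)$ which equals $\operatorname{diag}(\tau_2-\tau_3,\tau_3-\tau_1,\tau_1-\tau_2)$ in the eigenbasis of $\tau$.*

*Proof.* Let $q\in\mathcal N(\tau)$. By (2.1), the function $R\mapsto R\tau R^T:q$ is maximal at $R=I_3$. Differentiation gives $q\tau=\tau q$.

In case (a) this means $q=t\tau+E$ with $E\in\mathbb E$, and $t|\tau|^2=D(q)>0$ unless $q=0$. The set $\{E\in\mathbb E:\tau+E\in\mathcal N(\tau)\}$ is non-empty, compact and convex. It is invariant under rotations about $e_3$, which induce all rotations of $\mathbb E$. So it is a disc centred at $0$.

In case (b) the difference is diagonal in the eigenbasis, trace-free and orthogonal to $\tau$. Such matrices form the line spanned by $M(\tau)$. □

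### 3.3. Laminates

For $Y\in L^2(\Omega;\mathbb S)$ define the seminorm $d(Y):=\min_{v\in V}\|Y-\epsilon(v)\|_2$, and write $a\odot\nu:=(a\otimes\nu+\nu\otimes a)/2$. The following is the standard lamination argument [T, M].

**Lemma 3.4.** *Let $A\subseteq\Omega$ be measurable, let $a,\nu$ be orthonormal vectors, and let $\chi\in L^\infty(\mathbb R)$ be $1$-periodic with mean zero. Put $\chi_\omega(x):=1_A(x)\chi(\omega\,x\cdot\nu)$. Then, as $\omega\to\infty$,*

$$d(\chi_\omega\,a\odot\nu)\to0,\qquad\sup_{\|v\|_V\le1}\Big|\int_\Omega\chi_\omega\,(a\otimes a):\epsilon(v)\,dx\Big|\to0.$$

*Proof.* Replacing $1_A$ by $\zeta\in C_c^\infty(\Omega)$ changes both quantities by at most $C\|1_A-\zeta\|_2$, uniformly in $\omega$. So it suffices to treat $\zeta$. For the first limit, take $v=\omega^{-1}\zeta\,\tilde\chi(\omega\,x\cdot\nu)\,a$ with a bounded primitive $\tilde\chi$ of $\chi$. For the second, note that

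$$\operatorname{div}\big(\zeta\,\chi(\omega\,x\cdot\nu)\,a\otimes a\big)=\chi(\omega\,x\cdot\nu)(a\cdot\nabla\zeta)\,a$$

tends to zero weakly in $L^2$, hence strongly in $H^{-1}$. □

A *unit field on $A$* is a measurable function on $A$ whose values are finitely many unit elements of $\mathbb E$. We put $I_2:=\operatorname{diag}(1,1,0)$ and $\widehat N:=N+I_2/\sqrt2$.

**Lemma 3.5.** *Let $N$ be a unit field on $A$, and let $\eta>0$.*

*(a) There is a unit field $E$ on $A$, extended by zero, with $E:N=0$ and $d(E)\le\eta$.*

*(b) Let $Z$ be a unit field on $A$ with $Z:N=0$, and let $0<\theta<1/2$. There are disjoint measurable sets $T,T'\subseteq A$ with $|T\cup T'|\le3\theta|\Omega|$, $d((1_T-1_{T'})Z)\le\eta$, and*

$$\Big|\int_A\widehat N:\epsilon(v)\,dx-\frac1\theta\int_T\widehat N:\epsilon(v)\,dx\Big|\le\eta\,\|v\|_V\qquad(v\in V).\tag{3.9}$$

*Proof.* We argue separately on the finitely many sets where the given fields are constant. There, $N=(a\otimes a-\nu\otimes\nu)/\sqrt2$ with orthonormal $a,\nu\perp e_3$. Thus $\widehat N=\sqrt2\,a\otimes a$, and the unit elements of $\mathbb E$ orthogonal to $N$ are $\pm\sqrt2\,a\odot\nu$. Part (a) follows from Lemma 3.4 with $\chi$ taking the values $\pm1$.

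For (b), let $T$ and $T'$ consist of the points where the fractional part of $\omega\,x\cdot\nu$ lies in $[0,\theta)$ and $[\theta,2\theta)$, respectively. Apply Lemma 3.4 to the periodic extensions of $1_{[0,\theta)}-1_{[\theta,2\theta)}$ and $1-\theta^{-1}1_{[0,\theta)}$. Since $|T\cup T'|\to2\theta|A|$, all requirements hold for large $\omega$. □

## 4. Proof of Theorem 2.1

### 4.1. A family of problems with the same solution

By (2.1), there is a corner $\tau=s\operatorname{dev}(e_3\otimes e_3)$, and $\gamma>0$ in Lemma 3.3(a). Fix any $t>0$ and put

$$\rho:=\gamma t/3,\qquad\kappa:=1+H(\alpha_0+Ht|\tau|^2),\qquad p^*:=-\kappa\tau/(2\mu),\qquad B:=\{E\in\mathbb E:|E|\le3\}.$$

For a measurable function $c:\Omega\to B$, to be chosen later, let

$$p_0:=p^*-t\tau+\rho\,c.\tag{4.1}$$

The oscillation of $p_0$ is at most $2\gamma t$. The pair $(0,p^*)$ has the constant stress $\kappa\tau$ and the increment $q=t\tau-\rho c\in\mathcal N(\tau)$, with $D(q)=t|\tau|^2$. It is a minimizer by (3.7). According to (3.8),

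$$F_c(v):=\rho^{-2}F(\rho v)=\int_\Omega W(\epsilon(v)-c)\,dx,$$

where

$$\rho^2W(Y):=\min_{q'\in\mathbb D}\Big\{\tfrac12|\rho Y+t\tau-q'|_{\mathbb C}^2+\kappa\big(D(q')-\tau:q'\big)+\tfrac{H^2}2\big(D(q')-t|\tau|^2\big)^2\Big\}.\tag{4.2}$$

The scaled iterates $v^n:=u^n/\rho$ satisfy (3.1) for $F_c$. In this section, $C$ denotes constants which may depend on $\Omega$, the material, the decomposition, $\alpha_0$ and $t$, but not on $c$ or on the parameters of its construction.

The last two terms in (4.2) add up to $g(q')$ plus an affine function, so $W$ is convex. By Lemma 3.3(a), $W\ge0$ vanishes exactly on $B$. We claim that, for every $\delta>0$ and some $\Gamma(\delta)\ge1$,

$$W(Y)\le C\operatorname{dist}(Y,B)^2,\qquad\operatorname{dist}(Y,B)\le\delta+\Gamma(\delta)\,W(Y),\tag{4.3}$$

$$|Y|^2\le C(1+W(Y)),\qquad|Ye_3|^2\le C\,W(Y).\tag{4.4}$$

For the first estimate, insert $q'=t\tau+\rho E$ with $E\in B$. For the second, note that $W$ has a positive minimum on $\{\operatorname{dist}(\cdot,B)=\delta\}$, and use convexity on the segment from $Y$ to its nearest point in $B$. The third holds because the minimizer in (4.2) satisfies $|q'|\le CD(q')\le C(1+W(Y)^{1/2})$.

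For the fourth we may therefore assume $W(Y)\le1$, so that $|q'|\le C$. By (2.1), $D(q')\ge s\,e\cdot q'e$ for all unit vectors $e$. Hence $G:=D(q')I_3-sq'$ is positive semi-definite, and

$$|Ge_3|^2\le|G|\,G_{33}\le C\big(D(q')-\tau:q'\big)\le C\,W(Y).$$

Since $s\tau e_3=|\tau|^2e_3$, we have $s(t\tau-q')e_3=Ge_3+(t|\tau|^2-D(q'))e_3$. The first and third terms in (4.2) now give $|Ye_3|^2\le CW(Y)$.

Test the identity $\partial_3^2v=2\partial_3(\epsilon(v)e_3)-\nabla\epsilon_{33}(v)$ with $v$. With Poincaré's inequality in the direction $e_3$, this gives

$$\|v\|_2^2\le C\|\partial_3v\|_2^2\le C\|\epsilon(v)e_3\|_2\|v\|_V.$$

As $ce_3=0$, (4.4) implies

$$F_c(v)\le1\quad\Longrightarrow\quad\|v\|_V\le C\ \text{ and }\ \|v\|_2\le C\,F_c(v)^{1/4}.\tag{4.5}$$

In particular, $0$ is the only minimizer of $F_c$. This proves (a) for every $c$. The weak convergence in (b) follows, since the iterates form a bounded minimizing sequence.

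### 4.2. Construction of $c$

Let $k\ge4$ be an integer, which will be taken large. Put $m_i:=(2^i-1)k$ for $i\ge0$, and $m_{-1}:=0$. *Stage $i$* consists of the indices $m_i\le m<m_{i+1}$, and for these we set

$$\delta_m:=\frac\pi{2^{i+1}k},\qquad\phi_m:=(m-m_i)\,\delta_m\in[0,\pi/2).$$

Then $\sum_m\delta_m^2=\pi\delta_0$. Define volume fractions and tolerances by

$$\theta_0:=\delta_0^4,\qquad\theta_{m+1}:=\theta_m\delta_m/\Gamma(\delta_m),\qquad\eta_i:=\theta_{m_{i+2}}.\tag{4.6}$$

Since $\delta_m<1/2$ and $m_i\ge4i$, we have $\theta_{m+1}\le\theta_m/2$ and $\theta_m\le\delta_m^4$.

We construct fields $E_i$ and decreasing sets $A_m$ recursively, so that $E_i$ is a unit field on $A_{m_{i-1}}$ and vanishes elsewhere. Start with $A_0:=\Omega$ and, by Lemma 3.5(a), a unit field $E_0$ on $\Omega$ with $d(E_0)\le\eta_0$.

At the beginning of stage $i$, Lemma 3.5(a) provides a unit field $E_{i+1}$ on $A_{m_i}$ with $E_{i+1}:E_i=0$ and $d(E_{i+1})\le\eta_{i+1}$. For the indices $m$ of this stage, in increasing order, put

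$$Z_m:=\cos\phi_m\,E_i+\sin\phi_m\,E_{i+1},\qquad N_m:=-\sin\phi_m\,E_i+\cos\phi_m\,E_{i+1}.$$

These are orthogonal unit fields on $A_m$. Apply Lemma 3.5(b) to them with $A=A_m$, $\theta=\theta_m$ and $\eta=2^{-m}\eta_i$. Call the resulting sets $T_m,T_m'$, and put $A_{m+1}:=A_m\setminus(T_m\cup T_m')$. When all stages are complete, define

$$c:=3N_m\ \text{ on }T_m\quad(m\ge0),\qquad c:=E_0\ \text{ on }\Omega\setminus\bigcup_mT_m.\tag{4.7}$$

Thus the condition $\epsilon(v)-c\in B$ entails the one-sided constraint $N_m:\epsilon(v)\ge0$ on $T_m$.

For $m$ in stage $i$, the fields $Z_m,N_m$ have length at most $1$ and vanish outside $A_{m_{i-1}}$, and

$$|A_{m_{i-1}}\setminus A_{m+1}|\le6|\Omega|\,\theta_{m_{i-1}}\le C\delta_m^4.\tag{4.8}$$

Moreover, on all of $\Omega$, and also when $m$ is the last index of its stage,

$$Z_{m+1}=\cos\delta_m\,Z_m+\sin\delta_m\,N_m,\qquad|Z_{m+1}|\le|Z_m|.\tag{4.9}$$

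The inequality holds because $E_i:E_{i+1}=0$ and $|E_{i+1}|\le|E_i|$.

**Lemma 4.1.** *There are $z_m\in V$ with $F_c(z_m)\le C\theta_{m+1}$ and $\|\epsilon(z_m)-Z_m\|_2\le C\delta_m^2$.*

*Proof.* Let $m$ be in stage $i$ and $l\le m$. On $T_l\cup T_l'$ we have

$$Z_m=\begin{cases}\cos(\phi_m-\phi_l)\,Z_l+\sin(\phi_m-\phi_l)\,N_l&\text{if $l$ is in stage $i$,}\\ \cos\phi_m\,(\sin\phi_l\,Z_l+\cos\phi_l\,N_l)&\text{if $l$ is in stage $i-1$,}\\ 0&\text{otherwise.}\end{cases}$$

In each case $Z_m=\xi_lZ_l+\xi_l'N_l$ there, with constants $\xi_l,\xi_l'\in[0,1]$. We remove the first component on $T_l$ by setting

$$Y_m:=Z_m-\sum_{l=m_{i-1}}^m\xi_l\,(1_{T_l}-1_{T_l'})\,Z_l.$$

On $T_l$ with $l\le m$ we obtain $Y_m-c=(\xi_l'-3)N_l\in B$. Outside $\bigcup_lT_l$ we have $|Y_m|\le2$ and $|c|=1$, so again $Y_m-c\in B$. The remaining set $\bigcup_{l>m}T_l$ has measure at most $C\theta_{m+1}$, and $|Y_m-c|\le4$ on it. Hence

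$$\|\operatorname{dist}(Y_m-c,B)\|_2^2\le C\theta_{m+1}.$$

The tolerances $\eta_j$ with $j\ge i-1$ do not exceed $\theta_{m+1}$, so

$$d(Y_m)\le d(E_i)+d(E_{i+1})+\sum_{l\ge0}2^{-l}\theta_{m+1}\le4\theta_{m+1}.$$

Let $z_m$ attain the minimum in $d(Y_m)$. The first assertion follows from (4.3). The second follows from (4.8), which gives $\|Y_m-Z_m\|_2\le C\delta_m^2$. □

Consecutive points $z_m$ are at a distance of order $\delta_m$, and $\sum_m\delta_m=\infty$. The next lemma shows that, seen from a point of smaller energy, the passage from $z_m$ to $z_{m+1}$ costs only $\delta_m^2$. From now on, $k$ is so large that $F_c(z_m)\le1$ for all $m$.

**Lemma 4.2.** *If $F_c(v)\le F_c(z_m)$, then $\|v-z_{m+1}\|_V^2\le\|v-z_m\|_V^2+C\delta_m^2$.*

*Proof.* By (4.5), $\|v\|_V\le C$. Put $\Delta:=\operatorname{dist}(\epsilon(v)-c,B)$. Lemma 4.1 and (4.6) give $\Gamma(\delta_m)F_c(v)\le C\theta_m\delta_m$. Therefore, by (4.3),

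$$\frac1{\theta_m}\int_{T_m}\Delta\,dx\le C\delta_m,\qquad\int_\Omega\Delta\,dx\le C\delta_m.\tag{4.10}$$

On $T_m$ we have $\widehat N_m:(c+E)=3+N_m:E\ge0$ for all $E\in B$, and so $\widehat N_m:\epsilon(v)\ge-\sqrt2\,\Delta$. By (3.9) and (4.10), this constraint extends in the mean from the thin set $T_m$ to $A_m$:

$$\int_{A_m}\widehat N_m:\epsilon(v)\,dx\ge-C\delta_m.$$

Since $I_2$ is orthogonal to $\mathbb E$, we have $|I_2:\epsilon(v)|\le\sqrt2\,\Delta$. Hence (4.10) allows us to replace $\widehat N_m$ by $N_m$, and (4.8) allows us to replace $A_m$ by $\Omega$. With (4.9) we infer

$$\int_\Omega(Z_{m+1}-Z_m):\epsilon(v)\,dx\ge-C\delta_m^2.$$

As $\mathbb C$ acts on $\mathbb E$ as the factor $2\mu$, and $|Z_{m+1}|\le|Z_m|$, it follows that

$$\int_\Omega|\epsilon(v)-Z_{m+1}|_{\mathbb C}^2\,dx\le\int_\Omega|\epsilon(v)-Z_m|_{\mathbb C}^2\,dx+C\delta_m^2.$$

By Lemma 4.1, replacing $Z_m,Z_{m+1}$ by $\epsilon(z_m),\epsilon(z_{m+1})$ changes each integral by at most $C\delta_m^2$. □

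### 4.3. The iterates follow the points $z_m$

Constant matrices are orthogonal to $\epsilon(V)$. By (4.1), the scaled elastic predictor therefore minimizes $\int_\Omega|\epsilon(v)-c|_{\mathbb C}^2\,dx$. Since $Z_0=E_0$ and $|\bigcup_mT_m|\le C\delta_0^4$, we have $\|\epsilon(z_0)-c\|_2\le C\delta_0^2$. Consequently, every $v^0$ within distance $\delta_0^2$ of the scaled predictor satisfies $\|\epsilon(v^0)-c\|_2\le C\delta_0^2$, and so

$$\|v^0-z_0\|_V\le C\delta_0^2,\qquad F_c(v^0)\le C\delta_0^4.\tag{4.11}$$

For large $k$ we thus have $F_c(v^n)\le1$ for all $n$, and (4.5) applies to all $v^n$ and $z_m$.

Define a path of index pairs, starting at $(0,0)$, by the rule

$$(n,m)\longmapsto\begin{cases}(n+1,m)&\text{if }F_c(z_m)\le F_c(v^n),\\(n,m+1)&\text{otherwise.}\end{cases}$$

We follow $\|v^n-z_m\|_V^2$ along this path. In a move of the second kind it grows by at most $C\delta_m^2$, by Lemma 4.2. In a move of the first kind, (4.5) gives $\|v^n-z_m\|_2\le CF_c(v^n)^{1/4}$. By (3.3) and Lemma 3.2, the growth is then at most

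$$C\|r^n\|_V\,F_c(v^n)^{\beta/4}+4\|r^n\|_V^2,\qquad r^n:=\nabla F_c(v^n).$$

Each value of $n$, and each value of $m$, is left at most once. Hence (3.2), (3.4) and (4.11) show that, for every pair on the path,

$$\|v^n-z_m\|_V^2\le C\delta_0^4+C\sum_l\delta_l^2+CF_c(v^0)^{\beta/4}\le C\delta_0^\beta.$$

Now $|Z_m|=1$ outside a set of measure $C\delta_0^4$. With Lemma 4.1 we conclude that

$$\Big|\,\|v^n\|_V-\sqrt{2\mu|\Omega|}\,\Big|\le C\delta_0^{\beta/2}\tag{4.12}$$

for every $n$ on the path. In particular, these $v^n$ are non-zero for large $k$.

If the path stayed at some $n$ forever, then $F_c(v^n)<F_c(z_m)$ for all large $m$. Since $F_c(z_m)\to0$, (4.5) would give $v^n=0$, a contradiction. So (4.12) holds for all $n$, and it implies (2.3) once $k$ is large enough. Finally, (3.8) gives $\|\epsilon(u^n)-(p^n-p^*)\|_2\to0$, whence $\liminf_n\|p^n-p^*\|_2>0$. □

## 5. Proofs of Theorems 2.2 and 2.3

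### 5.1. Proof of Theorem 2.2

Necessity is contained in Theorem 2.1. For sufficiency we combine the passage from convergence of energies to strong convergence, as in [V], with a compensated compactness argument [T].

Suppose that $K$ has no uniaxial corner. Every subsequence of the iterates has a further subsequence, not relabelled, which converges weakly to some $(u,p)\in\mathcal M$. It suffices to show that a subsequence of it converges strongly. Put $w^n:=u^n-u$ and $q^n:=p^n-p_0$, and let $q,\tau$ be as in (3.7).

The three terms in (3.8) tend to zero in $L^1$. Passing to a subsequence, we may assume that they converge a.e. and have an integrable majorant. Since $|q^n|\le CD(q^n)$, the functions $|q^n|^2$ and $|\epsilon(w^n)|^2$ then have an integrable majorant too. For a.e. $x$, every cluster point $q'$ of the bounded sequence $q^n(x)$ satisfies

$$D(q')=\tau(x):q'=D(q(x)).$$

If $q(x)=0$, then $q'=0$. Otherwise $\tau(x)\in\partial K$ and $q',q(x)\in\mathcal N(\tau(x))$. If $\tau(x)$ is uniaxial, this cone is a ray, and $q'=q(x)$. In the remaining case, Lemma 3.3(b) applies.

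Write $\Pi_MY:=Y-(Y:M)M$ for unit $M\in\mathbb S$. Let $M_x$ be $M(\tau(x))$, normalized, where $\tau(x)$ has simple eigenvalues, and a fixed invertible unit matrix elsewhere. By dominated convergence, we have shown that

$$\Pi_{M_x}\epsilon(w^n)\to0\quad\text{in }L^2.\tag{5.1}$$

A matrix $a\odot\nu$ has rank at most two. Hence, for every invertible unit $M\in\mathbb S$,

$$\Lambda(M):=\min_{|a|=|\nu|=1}|\Pi_M(a\odot\nu)|>0,$$

and $\Lambda$ is continuous. Plancherel's theorem gives $\Lambda(M)\|\epsilon(w)\|_2\le\|\Pi_M\epsilon(w)\|_2$ for $w\in V$.

We may assume that $|\epsilon(w^n)|^2\rightharpoonup e$ weakly in $L^1$. Take $w=\zeta w^n$ with $\zeta\in C_c^\infty(\Omega)$. Since $w^n\to0$ in $L^2$ and $|\Pi_MY-\Pi_{M_x}Y|\le2|M-M_x||Y|$, (5.1) yields

$$\Lambda(M)^2\int_\Omega\zeta^2e\,dx\le4\int_\Omega\zeta^2|M-M_x|^2e\,dx.$$

Thus $\Lambda(M)^2e(x)\le4|M-M_x|^2e(x)$ for a.e. $x$, simultaneously for all $M$ in a countable dense set. Letting $M\to M_x$, we find $e=0$. So $w^n\to0$ in $V$, and $q^n\to q$ in $L^2$ by (3.8).

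If $J=1$, then $S=0$. By (3.3), $\|u^{n+1}-u\|_V^2\le\|u^n-u\|_V^2+4\|r^n\|_V^2$ for the whole sequence, and the last terms are summable by (3.2). Hence $\|u^n-u\|_V$ converges, and its limit is $0$. Then $p^n\to p$ as well. □

### 5.2. Proof of Theorem 2.3

We use that a finite convex function on a Euclidean space is strongly convex if and only if its conjugate has a Lipschitz gradient [RW, Proposition 12.60].

If $\partial K$ is of class $C^{1,1}$, then $D^2/2=(\Phi^2/2)^*$ is strongly convex. So $f$ and $F$ are strongly convex, with moduli independent of the data. This gives $F\le C\|\nabla F\|_V^2$, and (3.2) implies (2.4).

Conversely, assume (2.4) and take $\alpha_0=0$. We first deduce strong convexity of the integral functional; for the energy contraction of one sweep, such an implication is proved in [P, Lemma 3.2]. Fix $n\ge1$ with $C_0\Theta^n\le1$. Since $\nabla F$ is $1$-Lipschitz, (2.4) gives $F(u^n)\le F(u^0)/2$. From (3.1) we get $\|r^{j+1}\|_V\le3\|r^j\|_V$, and so $\|u^n-u^0\|_V\le3^n\|r^0\|_V$. By convexity, $F(u^0)-F(u^n)\le3^n\|r^0\|_V^2$. Taking $u^0=0$ and $C_1:=2\cdot3^n$, we obtain

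$$F(0)\le C_1\|\nabla F(0)\|_V^2\qquad\text{for all $b$ and $p_0$.}\tag{5.2}$$

Put $W_0(Y):=\min_{q\in\mathbb D}\{\frac12|Y-q|_{\mathbb C}^2+g(q)\}$ and $G(v):=\int_\Omega W_0(\epsilon(v)-p_0)\,dx$. The Riesz representatives of the loads $b$ are dense in $V$. Hence (5.2) gives

$$G(0)-G(v)+\langle y,v\rangle\le C_1\|\nabla G(0)-y\|_V^2\qquad(v,y\in V).$$

Choose $y=\nabla G(0)+v/(2C_1)$, and add the resulting inequalities for $v$ and $-v$. With $Y:=-p_0$ and $c_1:=\mu/C_1$, this shows

$$\int_\Omega\big\{W_0(Y+\epsilon(v))+W_0(Y-\epsilon(v))-2W_0(Y)\big\}dx\ge c_1\|\epsilon(v)\|_2^2\tag{5.3}$$

for all $v\in V$ and $Y\in L^2(\Omega;\mathbb D)$.

It remains to pass from strain fields to arbitrary directions in $\mathbb D$. Let $M=\operatorname{diag}(a_1,a_2,a_3)\in\mathbb D$ and $s:=a_3/2$. Then

$$\begin{aligned}0&=\tfrac12\operatorname{diag}(-s,0,s)+\tfrac12\operatorname{diag}(s,0,-s),\\ \operatorname{diag}(-s,0,s)&=\tfrac23\operatorname{diag}(-s,-s,2s)+\tfrac13\operatorname{diag}(-s,2s,-s),\\ \operatorname{diag}(-s,-s,2s)&=\tfrac12\operatorname{diag}(a_1,a_2,a_3)+\tfrac12\operatorname{diag}(a_2,a_1,a_3).\end{aligned}$$

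In each line, the two matrices on the right differ by a singular trace-free matrix, i.e., by a multiple of some $a\odot\nu$ with $a\perp\nu$. By Lemma 3.4, wherever a field takes the value on the left, we can replace it by a laminate of the two values on the right and change $d$ by as little as we wish.

Start from the zero field and apply the three lines in turn, with permuted coordinates where necessary. For any $\eta>0$, we obtain a measurable field $R:\Omega\to SO(3)$ with $d(RMR^T)\le\eta$. Given $Y_0\in\mathbb D$, insert $Y=RY_0R^T$ in (5.3), with $\epsilon(v)$ the best approximation of $RMR^T$. The function $W_0$ is rotation invariant and has a Lipschitz gradient. Letting $\eta\to0$, we find

$$W_0(Y_0+M)+W_0(Y_0-M)-2W_0(Y_0)\ge c_1|M|^2.$$

By rotation invariance this holds for all $Y_0,M\in\mathbb D$. So $W_0$ is strongly convex on $\mathbb D$, and its conjugate on $\mathbb D$,

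$$\tau\longmapsto\frac{|\tau|^2}{4\mu}+g^*(\tau)=\frac{|\tau|^2}{4\mu}+\frac{(\Phi(\tau)-1)_+^2}{2H^2},$$

has a Lipschitz gradient. Thus $\Phi=1+H\sqrt{2g^*}$ has a locally Lipschitz gradient on $\{\Phi>1\}$. By homogeneity, $\Phi^2$ has a Lipschitz gradient on $\mathbb D$. □

## 6. Examples and finite elements

### 6.1. Three yield conditions

Each of the three classes contains a classical material law. Below, $\tau_i$ are the eigenvalues of $\tau$, and $\sigma_y>0$.

**Example 6.1** (von Mises). *The set $K=\{|\tau|\le\sigma_y\}$ is a ball. Estimate (2.4) holds, as proved in* [C].

**Example 6.2** (Maximal deviatoric stress). *Let $K=\{\max_i|\tau_i|\le\sigma_y\}$. Near a uniaxial point only the simple eigenvalue is active, so $\partial K$ is smooth there. At $\sigma_y\operatorname{diag}(1,0,-1)$ it has a corner. Hence the iterates always approach $\mathcal M$ in norm, but (2.4) does not hold with data-independent constants.*

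**Example 6.3** (Tresca). *Let $K=\{\max_{i,j}|\tau_i-\tau_j|\le\sigma_y\}$. The normal cone at $\sigma_y\operatorname{dev}(e_3\otimes e_3)$ contains $e_3\otimes e_3-a\otimes a$ for every unit vector $a\perp e_3$. So $K$ has a uniaxial corner, and Theorem 2.1 applies for every $H>0$.*

In the plane of diagonal deviatoric stresses, the last two sets are both regular hexagons. Up to scaling, they differ only by a rotation through $30^\circ$.

### 6.2. Dependence on the mesh

Let $\Omega$ and the $\Omega_j$ be polyhedra. Consider shape-regular tetrahedral meshes of size $h\to0$ which resolve them. Use continuous piecewise affine displacements $V^h\subset V$ and piecewise constant plastic strains, and assume $V_0\subseteq V^h$ for all $h$. In the discrete algorithm, $V_j$ is replaced by $V_j\cap V^h$, $p_0$ is replaced by its elementwise mean, and $u_h^0$ is the discrete elastic predictor.

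**Corollary 6.1.** *For the data constructed in Theorem 2.1, the unique discrete solution on every mesh is the exact solution $(0,p^*)$. For each $0<\Theta'<\Theta$, the number of sweeps needed to reach $\|u_h^n\|_V\le\Theta'\|u_h^0\|_V$ tends to infinity as $h\to0$.*

*Proof.* The elementwise mean of $c$ takes values in $B$. So §4.1 applies to the averaged datum, and its unique minimizer $(0,p^*)$ lies in the discrete space.

The averaged data converge to $p_0$ in $L^2$, and the projections onto $V^h$ and $V_j\cap V^h$ converge strongly to $\mathrm{Id}$ and $P_j$. The update of $p$ is given by the same pointwise Lipschitz map in the discrete and the continuous problem. By induction, $u_h^n\to u^n$ in $V$ for each fixed $n$. Now (2.3) proves the assertion. □

### 6.3. Remarks

Adding an affine function to $u$, and its strain to $p$, turns (4.1) into a homogeneous test. The boundary is given the isochoric uniaxial stretch $x\mapsto(t\tau-p^*)x$, and the previous plastic strain is the small field $\rho c$. The energy error is $O(1/n)$ by Lemma 3.1, and the stress error is $O(n^{-1/2})$ in $L^2$ by (3.8). The residuals $r^n$ tend to zero as well. A stopping criterion based on any of these quantities is therefore eventually met, while the strain error is almost as large as at the start.

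There is no conflict with [C, Theorem 2.1]. Any positive amount of linear kinematic hardening restores its hypotheses for every $K$.

The field $p_0$ of Theorem 2.1 is an admissible datum in the sense of [C, Definition 4.2], but it is only bounded and measurable. We do not claim that it arises from a loading history of an initially stress-free body, and we do not know whether continuous data can have the same effect. The variant in [C, §5.3], with coupled nonlinear problems on the subdomains, is not covered by our results.
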